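# Lower bounds on the synchrony induced by spatially correlated noise in nonlinear Langevin ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hasegawa's moment equations predict that the synchrony $S$ of uncoupled Langevin units equals the correlation $c$ of their noise, whatever the relaxation function. We ask how much of this correlation a nonlinear unit can destroy. For uncoupled units with additive noise and any confining monotone relaxation, we prove that $S\ge\kappa c$ for $0\le c\le1$, where $\kappa=4-32/(3\pi)=0.6046\ldots$ is best possible. For uncoupled units with purely multiplicative linear noise, a confining monotone relative growth rate and finite variability $C_V$, we prove that $S\ge(5/16)\,c/(1+C_V^2)$. No constant above $1-2/\pi$ can replace $5/16$. For coupled units with additive noise and monotone Lipschitz relaxation, we obtain optimal bounds at every loop gain below one, in the limit of a large ensemble and weak correlation. In that limit the moment formula overestimates the synchrony by a factor of at most two.

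*PACS No.*: 05.10.Gg, 05.40.Ca, 05.45.Xt

## 1. Introduction

Units which share part of their noise fluctuate together even when they do not interact. For identical linear units, the correlation of the outputs equals that of the noise. In ecology this is Moran's theorem [1], and nonlinear dynamics is known to weaken the effect [2,3]. The same transfer of correlation has been studied for model neurons [4].

Hasegawa [5] considered a Langevin ensemble with arbitrary relaxation and noise functions $F$ and $G$, subjected to spatially correlated additive and multiplicative noise. He calculated its synchrony $S$ and variability $C_V$ by the augmented moment method (AMM). Without coupling, local and global fluctuations have the same decay rate in his equations. For a single kind of noise with correlation $c$, the AMM therefore gives $S=c$ for *every* $F$ and $G$.

The inequality $|S|\le|c|$ is exact, and is a form of Gebelein's inequality [6]. The purpose of this paper is to find how much of the opposite inequality survives when $F$ is nonlinear and the noise is not small. For unrestricted $F$ no positive fraction survives. For monotone relaxation and additive noise, however, more than 60% of the correlation always appears as synchrony. We determine this fraction exactly, and obtain counterparts for multiplicative noise and for coupled ensembles.

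Section 2 describes the model and derives the bounds from a comparison inequality, which is proved in Appendix A. The examples showing sharpness are treated in Appendix B. Section 3 discusses related work and applications, and Sec. 4 summarizes the results.

## 2. Formulation

### 2.1 Adopted model

The model of Ref. [5], with a constant input $I$, is the Stratonovich system

$$
\frac{dx_i}{dt}=F(x_i)+H(u_i)+G(x_i)\eta_i(t)+\xi_i(t),\qquad u_i=\frac wZ\sum_{j\ne i}x_j+I, \tag{1}
$$

where $1\le i\le N$ and $Z=N-1\ge1$. The Gaussian white noises $\eta$ and $\xi$ are independent of each other. They have intensities $\alpha^2$ and $\beta^2$, and correlation coefficients $c_M$ and $c_A$ between different units.

Let $\mu$ and $\gamma$ be the mean and variance of $x_i$, and let $\rho$ be the variance of $N^{-1}\sum_i x_i$. The synchrony and the local and global variabilities are

$$
S=\frac1Z\Big(\frac{N\rho}{\gamma}-1\Big)=\frac{\mathrm{Cov}(x_1,x_2)}{\gamma},\qquad C_V=\frac{\sqrt\gamma}{\mu},\qquad D_V=\frac{\sqrt\rho}{\mu}. \tag{2}
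$$

Until Sec. 2.4 we take $w=0$ and consider two cases.

* **(A) Additive noise.** Here $\alpha=0<\beta$ and $c=c_A$. We put $z=x$ and $U'(z)=-(2/\beta^2)[F(x)+H(I)]$.
* **(M) Multiplicative noise.** Here $\beta=0<\alpha$, $G(x)=x>0$ and $c=c_M$. We put $z=\ln x$ and $U'(z)=-(2/\alpha^2)[F(x)+H(I)]/x$.

After a change of the unit of time, both cases become

$$
dz_i=-U'(z_i)\,dt+\sqrt2\,dW_i, \tag{3}
$$

where the standard Brownian motions $W_i$ have pairwise correlation $c\in[-1/Z,1]$.

We call the unit **monotone** if $U\in C^2(\mathbb R)$ is convex and $e^{-U}$ is integrable. In case (A), this means that $F+H(I)$ is $C^1$, nonincreasing, and takes both signs. In case (M), it means the same for the relative growth rate $[F(x)+H(I)]/x$. The choice $F=-\lambda x$ of Ref. [5], with $\lambda>0$ and $H(I)>0$, is monotone in both cases.

Units are assumed monotone unless stated otherwise. Brackets denote stationary averages. The density of $z$ is proportional to $e^{-U}$, and its variance is denoted by $\sigma^2$. The rescaling $z\to z/\ell$, $t\to t/\ell^2$ preserves both Eq. (3) and monotonicity.

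### 2.2 Response-function method

#### 2.2.1 Expansion in the correlation

Let $z(t)$, $t\in\mathbb R$, be a stationary solution for one unit. By convexity, its distance from any other solution with the same noise is nonincreasing. This distance tends to zero almost surely. Otherwise $\int^\infty|U'(z(t)+\delta)-U'(z(t))|\,dt$ would be finite for some rational $\delta\ne0$. That contradicts the ergodic theorem, because $U'$ is monotone and nonconstant.

It follows that $z(0)$ is the $L^2$ limit, as $T\to\infty$, of solutions started from $0$ at time $-T$. Thus $z(0)=\Phi(W)$ is a functional of the noise, and the unique stationary law of the ensemble is that of $(\Phi(W_i))_i$.

The Malliavin derivatives of the approximating solutions are bounded by $\sqrt2$ and converge in $L^2$ on each finite time window. Hence

$$
D_{-t}\Phi=\sqrt2\,J_t,\qquad J_t=\exp\Big[-\int_{-t}^0U''(z(t'))\,dt'\Big]\le1. \tag{4}
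$$

We use the Feynman–Kac semigroup

$$
Q_tf(y)=\mathbb E_y\big[f(z(t))\,e^{-\int_0^tU''(z(t'))dt'}\big],
$$

which is symmetric with respect to the stationary law. Define

$$
\chi(t)=\langle J_t\rangle=\langle Q_t1\rangle,\qquad k(t)=\frac{\langle e^{z(0)}J_t\rangle}{\langle e^z\rangle}=\frac{\langle e^zQ_t1\rangle}{\langle e^z\rangle}, \tag{5}
$$

where $k$ is used only in case (M) with $C_V<\infty$. Both functions are nonincreasing, with values in $[0,1]$.

We recall three facts about the Wiener chaos expansion $f=\sum_n f_n$ [7]. First, $\mathrm{Cov}(f(W_1),f(W_2))=\sum_{n\ge1}c^n\|f_n\|^2$. Second, the kernel of $f_1$ is $\langle Df\rangle$. Third, $\sum_n n\|f_n\|^2=\langle\|Df\|^2\rangle$. Applied to $\Phi$ or $e^\Phi$, they give

$$
S=\sum_{n\ge1}p_nc^n,\qquad p_n\ge0,\qquad\sum_np_n=1, \tag{6}
$$

with

$$
p_1=\frac2{\sigma^2}\int_0^\infty\chi^2dt,\qquad\sum_nnp_n=\frac2{\sigma^2}\int_0^\infty\langle J_t^2\rangle dt\qquad\text{for (A)}, \tag{7}
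$$

$$
p_1=\frac2{C_V^2}\int_0^\infty k^2dt\qquad\text{for (M)}. \tag{8}
$$

#### 2.2.2 Variational formula

The quadratic form of $Q_t$ is $\mathcal E(g)=\langle g'^2+U''g^2\rangle$, familiar from the Helffer–Sjöstrand representation [8]. Smooth compactly supported functions form a core. By a cutoff, the domain contains every locally Lipschitz $g\in L^2$ with $\mathcal E(g)<\infty$. For $s>0$ and $f\in L^2$,

$$
\int_0^\infty e^{-st}\langle fQ_tf\rangle dt=\max_g\big\{2\langle fg\rangle-s\langle g^2\rangle-\mathcal E(g)\big\}, \tag{9}
$$

and the maximizer is $\int_0^\infty e^{-st}Q_tf\,dt$.

For $g$ in the core, integration by parts gives

$$
\mathcal E(g)=\langle(U'g-g')^2\rangle,\qquad \langle f'g\rangle=\langle(f-\langle f\rangle)(U'g-g')\rangle .
$$

Therefore, whenever $f,f'\in L^2$, every $g$ in the domain satisfies

$$
\langle f'g\rangle^2\le\mathrm{Var}(f)\,\mathcal E(g). \tag{10}
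$$

In particular $\langle g\rangle^2\le\sigma^2\mathcal E(g)$, and Eq. (9) yields

$$
\int_0^\infty\langle J_t^2\rangle dt\le\int_0^\infty\chi\,dt\le\sigma^2. \tag{11}
$$

#### 2.2.3 Comparison with the exponential law

A hat denotes the Laplace transform. Our reference function is

$$
\chi_*(t)=\frac1{2\pi}\int_0^4e^{-t/\theta}\sqrt{\frac{4-\theta}{\theta}}\,d\theta,\qquad\hat\chi_*(s)=\frac1{(1+r)^2},\qquad r(1+r)=s, \tag{12}
$$

with $r>0$ for $s>0$. The transform follows from the generating function of the Catalan numbers, which are the moments of the weight in Eq. (12). This function arises for reflected Brownian motion with constant drift [9], whose stationary law is exponential.

The central estimate says that, at a given variance, no monotone unit has a smaller response in the sense of Laplace transforms. We need it also for exponentially tilted laws.

**Proposition 1.** *Let $h\ge0$ and $\langle e^{2hz}\rangle<\infty$. Suppose that the law with density proportional to $e^{2hz-U}$ has variance at least $1$. Then for all $s>0$,*

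$$
\int_0^\infty e^{-st}\,\frac{\langle e^{hz}Q_te^{hz}\rangle}{\langle e^{2hz}\rangle}\,dt\ \ge\ \hat\chi_*(s+h+h^2). \tag{13}
$$

Sharpness will come from the following family.

**Proposition 2.** *Let $b>0$ and $U_n(z)=bz+2b\ln(1+e^{-nz})$. Given $s>0$, define $r_b>0$ by $r_b(b+r_b)=s$. As $n\to\infty$,*

$$
\sigma^2\to b^{-2},\qquad\hat\chi(s)\to(b+r_b)^{-2},\qquad\int_0^\infty\langle J_t^2\rangle dt\to b^{-2}. \tag{14}
$$

*In case (M) with $b>2$, the integrals $\int_0^\infty k\,dt$ stay bounded, and*

$$
C_V^2\to\frac1{b(b-2)},\qquad\hat k(s)\to\frac1{(b+r_b)(b+r_b-1)}. \tag{15}
$$

The proofs are given in Appendices A and B. Two elementary facts take us from Laplace transforms to square integrals.

**(F1)** *Let $f\ge0$, and let $f_*\in L^2(0,\infty)$ be completely monotone, that is, a positive mixture of decaying exponentials. If $\hat f\ge\hat f_*$ on $(0,\infty)$, then $\int f^2\ge\int f_*^2$.*

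Indeed, integrating the hypothesis against the mixing measure gives $\int ff_*\ge\int f_*^2$. The Cauchy–Schwarz inequality finishes the proof.

**(F2)** *Let $f_n:[0,\infty)\to[0,1]$ be nonincreasing, with bounded integrals and pointwise convergent Laplace transforms. Then $f_n$ converges almost everywhere to a function $f$ with the limiting transform, and $\int f_n^2\to\int f^2$.*

This follows from Helly's selection theorem, uniqueness of Laplace transforms, and the bound $f_n(t)\le\min(1,C/t)$.

Finally, let $a<1$, and let $f\in L^1\cap L^2$ have the transform $1/[(1+r)^2-a]$. Parametrize the imaginary $s$ axis by

$$
1+r=\frac{1+iy}{1-y^2},\qquad s=\frac{iy(1+y^2)}{(1-y^2)^2},\qquad-1<y<1 .
$$

Plancherel's theorem then gives

$$
2\int_0^\infty f^2dt=K(a):=\frac2\pi\int_0^1\frac{(1+6y^2+y^4)(1-y^2)}{(1-y^2)^2(1-a+ay^2)^2+4y^2}\,dy. \tag{16}
$$

For $a=0$ the integrand is $-3-y^2+12(1+y^2)^{-1}-8(1+y^2)^{-2}$, so that

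$$
\kappa:=2\int_0^\infty\chi_*^2dt=K(0)=4-\frac{32}{3\pi}. \tag{17}
$$

### 2.3 Stationary properties

#### 2.3.1 Additive noise

**Theorem 1.** *For uncoupled monotone units in case (A), and every $N\ge2$,*

$$
\kappa c+(1-\kappa)\,c^{(2-\kappa)/(1-\kappa)}\le S\le c\qquad(0\le c\le1), \tag{18}
$$

$$
c\le S\le\kappa c+(1-\kappa)c^2<0\qquad(-1/Z\le c<0). \tag{19}
$$

*The lower bound in Eq. (18) has the optimal slope at both ends. Over all monotone units, the infimum of $dS/dc$ at $c=0$ is $\kappa$, and its supremum at $c=1$ is $2$.*

*Proof.* Rescale so that $\sigma=1$. Proposition 1 with $h=0$ gives $\hat\chi\ge\hat\chi_*$. By (F1) and Eqs. (7), (11) and (17),

$$
p_1\ge\kappa,\qquad\sum_nnp_n\le2. \tag{20}
$$

The numbers $(p_n-\kappa\delta_{n1})/(1-\kappa)$ thus form a probability distribution with mean at most $(2-\kappa)/(1-\kappa)$. Jensen's inequality for $n\mapsto c^n$ gives the lower bound in Eq. (18).

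Equation (6) gives $|S|\le|c|$. For $c<0$ it also gives $S\le p_1c+(1-p_1)c^2$. The right side decreases with $p_1$, and $\kappa>1/2$, so Eq. (19) follows.

For the potentials of Proposition 2 with $b=1$, Eq. (14) and (F2) give $p_1\to\kappa$ and $\sum_n np_n\to2$. ∎

Since only Eq. (3) was used, the theorem also holds for the synchrony of the logarithms $\ln x_i$ in case (M).

#### 2.3.2 Multiplicative noise

For the variables $x_i$ themselves, a lower bound must involve the variability. For $F=-\lambda x$ with $\lambda>\alpha^2$, the exact second-moment equations close and give

$$
C_V^2=\frac{\alpha^2}{2(\lambda-\alpha^2)},\qquad S=\frac{c}{1+(1-c)C_V^2}. \tag{21}
$$

At weak correlation this unit transmits the fraction $1/(1+C_V^2)$. Every monotone unit transmits at least a fixed multiple of that fraction.

**Theorem 2.** *Consider uncoupled monotone units in case (M) with $C_V<\infty$, and put $\epsilon=C_V/\sqrt{1+C_V^2}$. For $0\le c\le1$,*

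$$
S\ \ge\ \frac{\kappa_M(\epsilon)\,c}{1+C_V^2}\ \ge\ \frac5{16}\,\frac{c}{1+C_V^2},\qquad\kappa_M(\epsilon)=2\int_0^\infty e^{-(\epsilon+\epsilon^2/2)t}\chi_*(t)^2dt. \tag{22}
$$

*The limiting value $\kappa_M(0)=\kappa$ is optimal as $C_V\to0$. The uniform constant $5/16=0.3125$ cannot be replaced by any number above $1-2/\pi=0.3633\ldots$*

*Proof.* By the symmetry of $Q_t$ and the inequality of arithmetic and geometric means,

$$
\mu\,k(t)=\tfrac12\big\langle(e^{z(0)}+e^{z(-t)})J_t\big\rangle\ \ge\ \langle e^{z/2}Q_te^{z/2}\rangle. \tag{23}
$$

Let $\tilde\sigma^2$ be the variance of the law proportional to $e^{z-U}$. Let $Y$ be the absolute difference of two independent samples from that law. Then

$$
\mathbb E\cosh Y=1+C_V^2,\qquad \mathbb EY^2=2\tilde\sigma^2 .
$$

The variable $Y$ has a log-concave density on $[0,\infty)$. For such a variable, $(\mathbb EY^n/n!)^{1/n}$ is nonincreasing in $n$ [10]. Hence $1+C_V^2\le\sum_{n\ge0}\tilde\sigma^{2n}$, which implies $\tilde\sigma\ge\epsilon$.

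Rescale by $\ell=\epsilon$ and apply Proposition 1 with $h=\epsilon/2$. The function $e^{-(h+h^2)t}\chi_*(t)$ is completely monotone. Thus Eq. (23) and (F1) give $2\int k^2dt\ge\epsilon^2\kappa_M(\epsilon)$ in the units of Eq. (3). The first bound in Eq. (22) follows from Eq. (8) and $S\ge p_1c$.

For the second bound, apply the Cauchy–Schwarz inequality to $e^{-3t/4}\chi_*$ and $e^{-5t/4}$:

$$
\kappa_M(\epsilon)\ge\kappa_M(1)\ge5\,\hat\chi_*(2)^2=\tfrac5{16}.
$$

For the remaining claims, use Proposition 2 with $b>2$. Let $k_b$ be the limit of $k$ supplied by (F2). Then

$$
(1+C_V^2)\,p_1\to2(b-1)^2\int_0^\infty k_b^2dt,\qquad\int_0^\infty k_b\,dt=\frac1{b(b-1)} . \tag{24}
$$

As $b\to\infty$, the limiting variability tends to zero and the transform of $k_b(t/b^2)$ tends to $\hat\chi_*$. By (F2), the first limit in Eq. (24) tends to $\kappa$.

As $b\downarrow2$, we have $1-s\hat k_b(s)\to(1+s)^{-1/2}$. Hence $k_b(t)\to\mathbb P(X^2/2>t)$, where $X$ is standard normal. By (F2), the same limit tends to $\mathbb E\min(X^2,X'^2)=1-2/\pi$, where $X'$ is an independent copy of $X$. ∎

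### 2.4 Dynamical properties of the coupled ensemble

We now allow $w$ of either sign, with additive noise only. Assume that $F$ is $C^1$ with bounded derivative and that $H$ is Lipschitz.

A *monotone mean-field state* is a number $\mu$ with two properties. The unit with $U'=-(2/\beta^2)[F+H(w\mu+I)]$ is monotone, and its stationary mean is $\mu$. Let $\gamma$ be its stationary variance. Assume that $H$ is differentiable at $w\mu+I$, and define the loop gain

$$
a=2wH'(w\mu+I)\,\gamma/\beta^2. \tag{25}
$$

We start the units independently from this stationary law, apply noise with correlation $c$, and consider

$$
\Sigma=\lim_{t\to\infty}\ \lim_{c\downarrow0}\ \lim_{N\to\infty}\frac{S(t)}{c}. \tag{26}
$$

Expressed through $a$, the AMM prediction is $\Sigma=1/(1-a)$.

**Theorem 3.** *For a monotone mean-field state with $a<1$, the limits in Eq. (26) exist, and*

$$
\frac1{2(1-a)}\le K(a)\le\Sigma\le\frac1{1-a}, \tag{27}
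$$

*with $K(a)$ given by Eq. (16). For each $a<1$, the infimum of $\Sigma$ over such models is $K(a)$, and the maximum is $1/(1-a)$. Moreover, $(1-a)K(a)\to1/2$ as $a\uparrow1$.*

*Proof.* Rescale so that $\beta^2=2$ and $\gamma=1$. Write the noise as $\sqrt{2c}\,dB+\sqrt{2(1-c)}\,dB_i$, with independent Brownian motions $B$ and $B_i$.

The coefficients are Lipschitz, so conditional propagation of chaos applies [11]. On finite time intervals the units converge in $L^2$ to conditionally independent solutions of Eq. (1), with $u_i$ replaced by $wM_t+I$, where $M_t=\mathbb E[x(t)\mid B]$. Thus $S(t)\to\mathrm{Var}\,M_t/\mathrm{Var}\,x(t)$.

Let $x^0$ be the limiting solution at $c=0$. It is stationary and independent of $B$. By Gronwall's inequality and dominated convergence, $(x-x^0)/\sqrt c$ converges in $L^2$ to the solution of

$$
dy=[-U''(x^0)y+a\,m]\,dt+\sqrt2\,dB,\qquad m=\mathbb E[y\mid B],\qquad y(0)=0 .
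$$

Variation of constants, followed by averaging over $x^0$, gives

$$
m(t)=\int_0^t\chi(t-t')\,[a\,m(t')\,dt'+\sqrt2\,dB(t')] .
$$

Hence $m(t)=\sqrt2\int_0^t\chi_a(t-t')\,dB(t')$, where $\chi_a=\chi+a\,\chi*\chi_a$. It follows that $\Sigma=2\int_0^\infty\chi_a^2dt$.

By Duhamel's formula, $\chi_a=\langle Q_t^a1\rangle$, where $Q^a_t$ has the form $\mathcal E(g)-a\langle g\rangle^2$. This form is nonnegative by Eq. (10). Therefore $\chi_a$ is completely monotone, with $\chi_a(0)=1$. Since $\hat\chi_*\le\hat\chi\le1$,

$$
\frac1{(1+r)^2-a}\le\hat\chi_a(s)=\frac{\hat\chi(s)}{1-a\hat\chi(s)}\le\frac1{1-a}. \tag{28}
$$

The potentials of Proposition 2 have bounded $U_n''$. Each gives a mean-field state with any prescribed $a$: choose $w$ and $I$ accordingly, and add a constant to $F$. Along this family, $\hat\chi_a$ tends to the left side of Eq. (28). By (F2), that side is the transform of a limit of completely monotone functions, which is itself completely monotone.

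Now (F1) and Eq. (16) give $\Sigma\ge K(a)$ for every state. By (F2), $\Sigma\to K(a)$ along the family.

For the outer bounds, let $f(t)=\int e^{-t/\theta}\nu(d\theta)$, where $\nu$ is a probability measure with moments $m_1$ and $m_2$. Then

$$
\frac{m_1^3}{m_2}\le2\int_0^\infty f^2dt=\iint\frac{2\theta\theta'}{\theta+\theta'}\,\nu(d\theta)\nu(d\theta')\le m_1. \tag{29}
$$

The left inequality is Jensen's, under the weight $\theta\theta'/m_1^2$. The right one compares the harmonic and arithmetic means.

For $\chi_a$, Eq. (28) gives $m_1\le1/(1-a)$. This proves the upper bound, which is attained by linear $F$. For the reference transform, $m_1=1/(1-a)$ and $m_2=2/(1-a)^2$. This proves the leftmost bound.

Finally, substituting $y=(1-a)v$ in Eq. (16) and using dominated convergence gives

$$
(1-a)K(a)\to\frac2\pi\int_0^\infty\frac{dv}{1+4v^2}=\frac12\qquad(a\uparrow1).\qquad∎
$$

## 3. Discussion

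### 3.1 A comparison with related studies

The loss of correlation caused by nonlinear density dependence was observed in Ref. [2] and studied for general population models in Ref. [3]. The use of a squared linear response to describe weak correlations, as in Eq. (7), is standard in neuroscience [4]. Farell [12] has recently studied how noise should be shared among Langevin samplers to reduce the error of ensemble averages. We know of no earlier lower bound on $S/c$ that is uniform over monotone relaxation functions and noise strengths.

Several ingredients are classical. The transient functions of reflected Brownian motion were calculated by Abate and Whitt [9]. The Stein kernel used in Appendix A is an established tool for one-dimensional functional inequalities [13], and it also appears in recent work on log-concave measures in high dimension [14]. That truncation reduces the variance of a log-concave law is known (see Ref. [15]). The passage from mean residual life to a comparison with the exponential law comes from reliability theory [16]. Our contribution is to apply these ideas to the Stein kernel and to convert the result into the response inequality (13).

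Monotonicity cannot simply be dropped. Take the double well $U'(z)=n(z^3-z)$ in case (A). The stationary solution is again a functional of the noise [17], and $J_t\le e^{nt}$. The formula for $p_1$ therefore still holds. Equations (9) and (10) also hold, and $\mathcal E\ge0$. Thus $\chi$ is nonincreasing and $\int\chi\,dt\le\sigma^2$.

As $n\to\infty$, the stationary law concentrates at $\pm1$, so $\sigma^2\to1$. Equation (B1) below, with $f(z)=z-\max(-1,\min(2z,1))$, gives $\hat\chi(s)\to0$. By (F2), $p_1\to0$. No bound $S\ge\kappa'c$ with $\kappa'>0$ holds for all these units.

### 3.2 Application to neuronal ensembles and populations

Fluctuating inputs of variance $\gamma_I$ and synchrony $S_I$ enter the Fokker–Planck equation of Ref. [5] as further additive noise. In that description, with $\alpha=w=0$, Theorem 1 applies with

$$
c=\frac{c_A\beta^2+S_I\gamma_I}{\beta^2+\gamma_I}.
$$

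Equations (6) and (20) give $\kappa\le dS/dc\le2$ on $[0,1]$. In this range, a change of input synchrony reaches the stationary output with gain at least $\kappa\gamma_I/(\beta^2+\gamma_I)$. This supports, for every monotone unit, Hasegawa's proposal that synchrony can carry a signal. Conversely, a measured $S>0$ locates the noise correlation in the interval $S\le c\le1.66\,S$, without further knowledge of $F$.

For populations, case (M) covers smooth self-regulating growth laws whose per-capita rate decreases with density, including logistic and Gompertz growth. Theorem 1 is then a nonlinear version of Moran's theorem: log abundances retain at least the fraction $\kappa$ of a positive environmental correlation. Theorem 2 limits the benefit of pooling, since for every $N$

$$
D_V^2\ge S\,C_V^2\ge\frac{5c}{16}\,\frac{C_V^2}{1+C_V^2}.
$$

## 4. Conclusion

We have proved the following for monotone Langevin units.

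(i) Uncoupled units with additive noise retain at least the fraction $4-32/(3\pi)$ of a positive noise correlation, and this fraction is optimal.

(ii) With purely multiplicative linear noise, they retain at least the fraction $5/[16(1+C_V^2)]$. The best uniform constant lies between $5/16$ and $1-2/\pi$.

(iii) With coupling, additive noise and Lipschitz coefficients, the optimal bounds on $S/c$ in the limit (26) are $K(a)$ and $1/(1-a)$ for each $a<1$.

We have not determined the exact infimum of $S$ at fixed $0<c<1$, nor the exact constant in (ii). Coexisting additive and multiplicative noise, and coupled ensembles at finite correlation, also remain open.

## Appendix A: Derivation of the comparison inequality

Let $p=e^{-V}$ be the probability density proportional to $e^{2hz-U}$, so that $V''=U''\ge0$. Denote its averages by $\langle\cdot\rangle_h$, its mean by $\bar z$, and its variance by $\tilde\sigma^2\ge1$. Its Stein kernel is

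$$
\tau(z)=\frac1{p(z)}\int_z^\infty(y-\bar z)p(y)\,dy>0,\qquad\langle\tau\rangle_h=\tilde\sigma^2. \tag{A1}
$$

**Step 1: an energy identity.** Differentiation gives

$$
\tau'=V'\tau-(z-\bar z),\qquad (p\tau')'=p\,(U''\tau-1).
$$

Outside a compact set, $V'$ has the sign of $z$ and is bounded away from zero. Hence $\tau\le C(1+|z|)$, and $p\tau'$ is integrable.

Let $\Psi$ be bounded, $C^1$ and nondecreasing on $[0,\infty)$, with $\Psi(0)=0$. A dot denotes differentiation with respect to $\tau$. Multiply the equation for $(p\tau')'$ by $\Psi(\tau)$ and integrate by parts. Choose endpoints tending to $\pm\infty$ along which $p\tau'\to0$. Monotone convergence gives

$$
\big\langle\dot\Psi(\tau)\,\tau'^2+U''\tau\,\Psi(\tau)\big\rangle_h=\langle\Psi(\tau)\rangle_h. \tag{A2}
$$

**Step 2: the law of the Stein kernel.** We claim that

$$
\langle e^{-q\tau}\rangle_h\le\frac1{1+q\tilde\sigma^2}\le\frac1{1+q}\qquad(q\ge0). \tag{A3}
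$$

Use the coordinate $v=\int_{-\infty}^zp$, and put $P(v)=p(z)$ and $A(v)=\tau(z)p(z)$. Both functions vanish at $v=0$ and $v=1$. The function $P$ is concave, because $dP/dv=-V'(z)$. Also $d^2A/dv^2=-1/P$.

Let $L$ be an interval in $z$, corresponding to $(v_1,v_2)$. The analogue of $P$ for the law conditioned on $L$ is

$$
P_L(v)=\frac{P(v_1+(v_2-v_1)v)}{v_2-v_1}\ge P(v).
$$

The inequality holds because $P$ is concave and nonnegative, and its argument is a convex combination of $v$, with weight $v_2-v_1$, and a point of $[0,1]$. The two quantile functions have derivatives $1/P_L\le1/P$. Therefore $\mathrm{Var}(z\mid L)\le\tilde\sigma^2$.

Now fix $y\ge0$, and let $L$ be a connected component of $\{\tau>y\}$, with conditional mean $\bar z_L$. On $L$ put

$$
A_L=\int_z^{\sup L}(z'-\bar z_L)\,p(z')\,dz' .
$$

As a function of $v$, $A_L$ has second derivative $-1/P$ and vanishes at $v_1$ and $v_2$. Thus $A-yP-A_L$ is convex on $[v_1,v_2]$ and vanishes at both ends. It is therefore nonpositive. Integration in $z$ gives

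$$
\int_L(\tau-y)p\,dz\le\int_LA_L\,dz=(v_2-v_1)\,\mathrm{Var}(z\mid L)\le(v_2-v_1)\,\tilde\sigma^2 .
$$

Put $R(y)=\langle(\tau-y)_+\rangle_h$ and sum over the components. The result is $R\le-\tilde\sigma^2R'$ almost everywhere. Since $R(0)=\tilde\sigma^2$, we obtain $R(y)\le\tilde\sigma^2e^{-y/\tilde\sigma^2}$. Equation (A3) follows on inserting this bound into

$$
\langle e^{-q\tau}\rangle_h=1-q\tilde\sigma^2+q^2\int_0^\infty e^{-qy}R(y)\,dy .
$$

**Step 3: the trial function.** Define $q>h$ by $q(1+q)=s+h+h^2$, and put

$$
\phi(y)=\frac{1-e^{-qy}}{q(1+q)},\qquad\Psi(y)=\int_0^y\dot\phi^2+\frac h2\,\phi(y)^2,\qquad g=e^{hz}\phi(\tau).
$$

From $2\tau'\le1+\tau'^2$ and from the Cauchy–Schwarz inequality, respectively,

$$
(\dot\phi\,\tau'+h\phi)^2\le\dot\Psi\,\tau'^2+h\phi\dot\phi+h^2\phi^2,\qquad\phi(\tau)^2\le\tau\,\Psi(\tau).
$$

Since $U''\ge0$, Eq. (A2) gives

$$
\frac{\mathcal E(g)}{\langle e^{2hz}\rangle}\le\big\langle\Psi+h\phi\dot\phi+h^2\phi^2\big\rangle_h<\infty .
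$$

So $g$ is admissible in Eq. (9) with $f=e^{hz}$. The left side of Eq. (13) is therefore at least

$$
\big\langle2\phi-(s+h^2)\phi^2-\Psi-h\phi\dot\phi\big\rangle_h
=\frac{\big\langle q^2+\frac{q+h}2-h(1+q)e^{-q\tau}-(q-h)(q+\frac12)e^{-2q\tau}\big\rangle_h}{q^2(1+q)^2}.
$$

Both exponentials have nonpositive coefficients. By Eq. (A3), the numerator is at least

$$
q^2+\frac{q+h}2-h-\frac{q-h}2=q^2 .
$$

The resulting bound is $(1+q)^{-2}=\hat\chi_*(s+h+h^2)$, which proves Proposition 1. ∎

## Appendix B: The extremal potentials

The potentials $U_n$ are convex. They satisfy $e^{-U_n}\le e^{-b|z|}$, and $e^{-U_n}\to e^{-bz}\mathbf 1_{z>0}$ almost everywhere. By dominated convergence, averages of polynomially bounded functions converge to those of the exponential law of rate $b$. For $b>2$, the same holds for functions bounded by $e^{2|z|}$. This gives the limits of $\sigma^2$ and $C_V^2$.

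Let $g=\int_0^\infty e^{-st}Q_t1\,dt$ be the maximizer in Eq. (9) for the constant function. For Lipschitz $f$, Eq. (10) gives $2\langle f'g\rangle-\mathcal E(g)\le\mathrm{Var}(f)$. Completing the square in the remaining terms, we obtain

$$
\hat\chi(s)+\frac1s\big\langle(1-f'-sg)^2\big\rangle\le\mathrm{Var}(f)+\frac1s\big\langle(1-f')^2\big\rangle. \tag{B1}
$$

Choose $f'=e^{-r_bz_+}$. As $n\to\infty$, the right side tends to

$$
\frac{b}{(b+r_b)^2(b+2r_b)}+\frac{2r_b}{(b+r_b)^2(b+2r_b)}=\frac1{(b+r_b)^2}.
$$

Proposition 1, after rescaling, gives $\hat\chi(s)\ge\sigma^2\hat\chi_*(s\sigma^2)$, and this lower bound has the same limit. Hence

$$
\hat\chi(s)\to(b+r_b)^{-2},\qquad\big\langle(sg-1+e^{-r_bz_+})^2\big\rangle\to0. \tag{B2}
$$

For $b>2$, the averages $\langle e^{2z}\rangle$ stay bounded, so Eq. (B2) implies

$$
s\hat k(s)=\frac{\langle e^z\,sg\rangle}{\langle e^z\rangle}\to1-\frac{b-1}{b-1+r_b}.
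$$

This is Eq. (15). Furthermore, $\mathcal E(g)\le\hat\chi(s)\le\sigma^2$. Equation (10) with $f=e^z$ gives $\hat k(s)\le\sigma C_V$ for every $s>0$, so $\int k\,dt$ stays bounded.

It remains to treat $\langle J_t^2\rangle$. Its Laplace transform is given by Eq. (9) with $f=1$ and the form $\langle g'^2+2U_n''g^2\rangle$. Take the trial function $(z-\delta)_+/b$ with $\delta>0$, and let $s\downarrow0$. Since $U_n''\to0$ uniformly on $[\delta,\infty)$,

$$
\liminf_{n\to\infty}\int_0^\infty\langle J_t^2\rangle dt\ge e^{-b\delta}/b^2 .
$$

Letting $\delta\downarrow0$ and using Eq. (11) completes the proof of Proposition 2. ∎

## References

[1] P. A. P. Moran, Aust. J. Zool. **1**, 291 (1953).

[2] B. T. Grenfell *et al.*, Nature **394**, 674 (1998).

[3] S. Engen and B.-E. Sæther, Am. Nat. **166**, 603 (2005).

[4] J. de la Rocha, B. Doiron, E. Shea-Brown, K. Josić and A. Reyes, Nature **448**, 802 (2007); E. Shea-Brown, K. Josić, J. de la Rocha and B. Doiron, Phys. Rev. Lett. **100**, 108102 (2008).

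[5] H. Hasegawa, *Synchrony and variability induced by spatially correlated additive and multiplicative noise in the coupled Langevin model*, arXiv:0807.0642.

[6] H. Gebelein, Z. Angew. Math. Mech. **21**, 364 (1941).

[7] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed. (Springer, 2006), Chap. 1.

[8] B. Helffer and J. Sjöstrand, J. Stat. Phys. **74**, 349 (1994).

[9] J. Abate and W. Whitt, Adv. Appl. Probab. **19**, 560 (1987); Stochastic Models **4**, 315 (1988).

[10] S. Karlin, F. Proschan and R. E. Barlow, Pacific J. Math. **11**, 1023 (1961).

[11] R. Carmona and F. Delarue, *Probabilistic Theory of Mean Field Games with Applications II* (Springer, 2018), Sec. 2.1.

[12] R. Farell, *How should parallel Langevin chains share noise?*, arXiv:2611.19784.

[13] A. Saumard, Bernoulli **25**, 3978 (2019).

[14] B. Letwin, *The KLS constant is $O(\log^{1/4}n)$*, arXiv:2607.24164.

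[15] K. Burdett, Econ. Lett. **52**, 263 (1996).

[16] R. E. Barlow and F. Proschan, *Statistical Theory of Reliability and Life Testing* (Holt, Rinehart and Winston, 1975).

[17] H. Crauel and F. Flandoli, J. Dyn. Differ. Equ. **10**, 259 (1998).
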